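# How Many Examples Does a Multiview Vote Need? Tight Bounds for Unbalanced Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiview boosting algorithms such as Mumbo output a weighted vote of classifiers learned on views of unequal complexity. The generalization analysis of Mumbo charges this vote the VC dimension of its simplest view. This paper determines what it must be charged. We consider two classes and $m$ voters, one per view. Voter $j$ has weight at most $w_j$ and comes from a class of VC dimension at most $d_j$. For all such parameters and every feasible margin $\theta$, we find the worst-case sample complexity up to universal constants, with and without noise. It is governed by the positive solution of
$$s=\sum_j d_j\log\Big(1+\min\{1,w_j/\theta\}\sqrt{s/d_j}\Big),$$
after a suitable number of the most complex voters have been discarded and their weight subtracted from the margin. The lower bound holds for every learning algorithm. It extends to $T$ voters sharing a view when the dimension of that view is at least $6\log(2T)$.

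As an application, suppose that at most $f<m/2$ views are wrong on each example. If $m\ge 3f+1$, the governing dimension lies, up to constants, between the $(2f+1)$-th and the $(3f+1)$-th smallest $d_j$. If all dimensions equal $d$, it has order $dm\log(1+m/(m-2f)^2)$.

**Keywords:** Boosting, Multiview Learning, Margins, Sample Complexity, Lower Bounds.

## 1 Introduction

In speech or image classification, an example often comes with several descriptions, or views. One of them may be a rich lexical representation, while another consists of a few prosodic measurements. A learner that combines them would like to benefit from the rich view without paying for all of its complexity.

Koço and Capponi [1] designed the boosting algorithm Mumbo for such unbalanced views. Its output is a weighted vote of classifiers taken from spaces $\mathcal H_1,\dots,\mathcal H_m$. To bound its generalization error, they apply the margin theorem of [2] to the union of these spaces, and they take $\min_j d_j$ as the VC dimension of the union [1, section 3.3]. This step is not valid, since the union is at least as rich as each of its parts. Yet the formula has a sound intuition behind it: if all views are right on every example, then the simplest one suffices. We ask how much of this survives when the views have to correct each other.

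Up to now, two kinds of upper bounds have been available. Counting arguments charge every voter its whole dimension, times a logarithm [3,4]. Margin arguments give $d/\theta^2$ for a single class [5], and a weighted version for several classes [6]. The two can be combined [7,8]. The matching lower bounds that we know of concern extreme cases: combinations without a margin [9], or arbitrarily many voters from one class [10,11].

We give matching bounds for every choice of weight caps, dimensions and margin, in binary classification and in the worst case over the classes. They are expressed through one number, the effective dimension (section 2). In section 3, we bound the capacity of votes by this number, construct classes that attain it, and deduce the optimal sample complexity. Section 4 treats prescribed weights, shared views, and views that fail in bounded number. Section 5 compares these results with earlier ones.

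## 2 The Effective Dimension of a Multiview Vote

### 2.1 Principles and Assumptions

Let us first see why a bound that holds for all votes cannot depend only on the simplest view. Let every label be $+1$, let $\mathcal H_1$ contain the two constants, and let $\mathcal H_2$ contain all functions on a large finite set with the uniform distribution. The member of $\mathcal H_2$ that equals $+1$ exactly on the sample has margin $1$ there, and its error is close to $1$.

There are three ways to account for a voter. We may describe its classifier, which costs about its dimension. We may treat it as a perturbation that the margin absorbs, which costs little when its weight is small. Finally, we may discard it and lose its weight from the margin. The first two can be mixed within a single voter, by describing its classifier only approximately. Our main result says that the best mixture of these three treatments is optimal.

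We use only the form of the final hypothesis. Nothing is assumed about how it was computed.

### 2.2 Framework and Notations

Throughout, $\log$ is in base $2$ and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ is equality up to such constants.

The instance space is $X=X_1\times\dots\times X_m$ and labels lie in $\{-1,+1\}$. We take the $X_j$ countable to avoid questions of measurability. Voter $j$ picks a classifier from a nonempty class $\mathcal H_j\subseteq\{-1,+1\}^{X_j}$ of VC dimension at most $d_j$, where $d_j\ge1$ is an integer. It has a weight cap $w_j>0$. We write $w(J)=\sum_{j\in J}w_j$ and fix a margin $0<\theta\le w([m])$.

**Definition 1 (votes and capacity).** *The set of votes is*
$$\mathcal F=\Big\{x\mapsto\sum_j\alpha_jh_j(x_j)\ :\ h_j\in\mathcal H_j,\ 0\le\alpha_j\le w_j\Big\}.$$
*Points $x^1,\dots,x^n$ are shattered with margin $\theta$ if, for every $y\in\{-1,+1\}^n$, some $F\in\mathcal F$ satisfies $y_iF(x^i)\ge\theta$ for all $i$. The capacity $V$ is the largest such $n$, over all choices of the spaces $X_j$ and the classes $\mathcal H_j$.*

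This is the $\gamma$-VC dimension of [4], adapted to capped weights and several classes. When the $\alpha_j$ sum to $1$, $yF(x)$ is the margin used in [1]. Constant classifiers shatter one point, so $V\ge1$.

We use Sauer's lemma in the following form. A class of VC dimension at most $d$ has at most
$$\sum_{i\le d}\binom Di\le q^{-d}(1+q)^D\qquad(0<q\le1)\tag{1}$$
patterns on $D$ points. We also use a *balancing* fact: numbers of absolute value at most $b$ can be given signs so that their sum has absolute value at most $b$. It suffices to give each term the sign that opposes the current partial sum.

### 2.3 The Core of the Result

For $J\subseteq[m]$ and $0<\eta\le w(J)$, let
$$\Psi_{J,\eta}(s)=\sum_{j\in J}\frac{d_j}{s}\log\Big(1+a_j\sqrt{s/d_j}\Big),\qquad a_j=\min\{1,w_j/\eta\}.$$
Concavity of the logarithm gives
$$\Psi_{J,\eta}(s/\lambda)\ge\sqrt\lambda\,\Psi_{J,\eta}(s)\qquad(\lambda\ge1).\tag{2}$$
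Thus $\Psi_{J,\eta}$ decreases strictly and continuously from $\infty$ to $0$. We denote by $\Phi(J,\eta)$ the unique solution of $\Psi_{J,\eta}(s)=1$.

Since $\log(1+u)\ge u$ on $[0,1]$, we have $\Psi_{J,\eta}(1)\ge\sum_ja_j\ge1$. Together with $\log(1+u)\le u/\ln2$, this gives
$$1\le\Phi(J,\eta)\le\Big(\frac1{\ln2}\sum_{j\in J}a_j\sqrt{d_j}\Big)^2.\tag{3}$$
As a function of the dimensions, $\Phi$ is nondecreasing and homogeneous of degree one.

**Definition 2 (effective dimension).** *A set $B\subseteq[m]$ is discardable if $w(B)<\theta$. In this case, let*
$$\Phi_B=\Phi\big([m]\setminus B,\ \theta-w(B)\big).$$
*The effective dimension $N$ is the minimum of $\Phi_B$ over the discardable sets of the form $B=\{j:d_j\ge s\}$, $s>0$. The empty set is one of them.*

**Theorem 1 (capacity of multiview votes).** *There are universal constants $c,C>0$ such that, for all $m$, all caps $w_j>0$, all integers $d_j\ge1$ and all $0<\theta\le w([m])$,*
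$$cN\le V\le CN.$$
*Moreover, $V\le C\Phi_B$ for every discardable set $B$.*

## 3 Properties of the Effective Dimension

In this section, we first prove the upper bound of theorem 1 in a form that also controls generalization. We then construct classes that attain it. The consequences for learning come last.

### 3.1 Bounding the Capacity from Above

Fix $n$ points, and identify a function with its vector of values on them. For $v\in\mathbb R^n$ and a nonempty bounded set $K\subseteq\mathbb R^n$, let
$$\|v\|^2=\frac1n\sum_iv_i^2,\qquad G(K)=\mathbb E\sup_{v\in K}\frac1{\sqrt n}\sum_ig_iv_i,$$
where the $g_i$ are independent standard Gaussians. The width $G$ is additive under sums of sets. Nets and distances refer to $\|\cdot\|$. We recall three classical results.

- *Covering* [12, theorem 2.6.7]. A class of $[-1,1]$-valued functions of pseudo-dimension at most $d$, where $d\ge1$, has an $\varepsilon$-net of size at most $(2/\varepsilon)^{Cd}$ for each $0<\varepsilon\le1$. For binary classes, the pseudo-dimension is the VC dimension.
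- *Dudley's bound* [13]. If $K$ has $\varepsilon$-nets of size $M(\varepsilon)$, then $G(K)\le C\int_0^\infty\sqrt{\log M(\varepsilon)}\,d\varepsilon$.
- *The majorizing measure theorem* [13]. With the infimum taken over sets $T_k\subseteq\mathbb R^n$ such that $|T_0|=1$ and $|T_k|\le2^{2^k}$,
$$G(K)\asymp\inf_{(T_k)}\ \sup_{v\in K}\ \sum_{k\ge0}2^{k/2}\operatorname{dist}(v,T_k).\tag{4}$$

Let $\varphi(t)=\max\{-1,\min\{1,t\}\}$, applied to each coordinate.

**Lemma 1 (width of the clipped votes).** *Let $\Phi=\Phi([m],\theta)$. On any $n$ points,*
$$G\big(\{\varphi(F/\theta):F\in\mathcal F\}\big)\le C\sqrt\Phi.$$

*Proof.* Put $a_j=\min\{1,w_j/\theta\}$ and $u_j=a_j\sqrt{\Phi/d_j}$. The definition of $\Phi$ reads
$$\sum_jd_j\log(1+u_j)=\Phi.\tag{5}$$
Let $L=\{j:w_j>\theta\}$ and $K_j=\{th:0\le t\le1,\ h\in\mathcal H_j\}$. Every $F/\theta$ has the form $b+r$, where
$$b\in\mathcal B=\Big\{\sum_{j\in L}\beta_jh_j:\beta_j\in\mathbb R,\ h_j\in\mathcal H_j\Big\},\qquad r\in\mathcal R=\sum_{j\notin L}a_jK_j.$$
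We treat the two parts separately, then combine them.

*1. The set $\mathcal R$ is a union of at most $2^{C\Phi}$ pieces, each of width at most $C\sqrt\Phi$.*

Combining a net of $\mathcal H_j$ with a grid for $t$ gives $\varepsilon$-nets of $K_j$ of size at most $(2/\varepsilon)^{Cd_j}$. Let $\rho_j=\min\{1,1/u_j\}$, and partition $K_j$ into cells, each contained in a ball of radius $\rho_j$. One cell suffices if $u_j\le1$, and $(2u_j)^{Cd_j}$ cells suffice otherwise. In both cases there are at most $(1+u_j)^{Cd_j}$ cells.

By Dudley's bound, each cell $K$ satisfies
$$G(a_jK)\le Ca_j\rho_j\sqrt{d_j\log(2/\rho_j)}=\frac{Cd_j}{\sqrt\Phi}\,u_j\rho_j\sqrt{\log(2/\rho_j)}\le\frac{2Cd_j}{\sqrt\Phi}\log(1+u_j).$$
The last step uses $u\le\log(1+u)$ for $u\le1$, and $\sqrt{\log(2u)}\le2\log(1+u)$ for $u>1$. A piece of $\mathcal R$ is obtained by choosing one cell for each $j\notin L$. Both claims now follow from (5).

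*2. For every fixed $r\in\mathbb R^n$, the class $\varphi(\mathcal B+r)$ has pseudo-dimension at most $13\Phi$.*

For $j\in L$, (5) gives $u_j^2=\Phi/d_j\ge\log(1+u_j)$, which forces $u_j\ge1$. Using (5) again, $|L|\le\sum_{j\in L}d_j\le\Phi$.

Suppose that $D$ coordinates are shattered with thresholds $t_i$. Necessarily $t_i\in[-1,1)$, so $\varphi(b_i+r_i)>t_i$ is equivalent to $b_i>t_i-r_i$. Once the $h_j$ are fixed on these coordinates, $b$ ranges over a linear space of dimension at most $|L|$. Comparing such a space with fixed thresholds gives a class of VC dimension at most $|L|$.

Apply (1) with $q=1/8$ to this class, and with $q=d_j/(8\Phi)=1/(8u_j^2)$ to each $\mathcal H_j$, $j\in L$. These values of $q$ sum to at most $1/4$. Taking logarithms in the count of patterns,
$$D\le3|L|+\sum_{j\in L}d_j\log(8u_j^2)+\frac D4\log e\le8\Phi+0.37D,$$
since $\log(8u^2)\le5\log(1+u)$ for $u\ge1$. Hence $D\le13\Phi$.

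*3. Combining the two parts.*

Choose a universal constant $A\ge1$ such that $\mathcal R$ has at most $2^{A\Phi}$ pieces and each $\varphi(\mathcal B+r)$ has $\varepsilon$-nets of size at most $(2/\varepsilon)^{A\Phi}$. Let $k_0$ be the least integer with $2^{k_0}\ge A\Phi$. By (3), $k_0\ge0$. For each piece $R$, (4) provides sets $R_k$ with $|R_k|\le2^{2^k}$ and
$$\sup_{r\in R}\sum_k2^{k/2}\operatorname{dist}(r,R_k)\le C\sqrt\Phi.$$

For $k\ge k_0$, let $\varepsilon_k=2^{1-2^{k-k_0}}$. Each $\varphi(\mathcal B+r')$ has an $\varepsilon_k$-net of size at most $2^{2^k}$. Let $T_{k+2}$ be the union of these nets over all pieces $R$ and all $r'\in R_k$. Its size is at most $2^{3\cdot2^k}\le2^{2^{k+2}}$. For $k<k_0+2$, let $T_k=\{0\}$.

Let $v=\varphi(b+r)$ with $r\in R$. Then $\|v\|\le1$. Since $\varphi$ is $1$-Lipschitz, $\operatorname{dist}(v,T_{k+2})\le\operatorname{dist}(r,R_k)+\varepsilon_k$ for $k\ge k_0$. Therefore
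$$\sum_k2^{k/2}\operatorname{dist}(v,T_k)\le C2^{k_0/2}+C\sqrt\Phi+2\sum_{k\ge k_0}2^{k/2}\varepsilon_k\le C\sqrt\Phi,$$
and (4) concludes the proof. □

*Proof of the upper bounds in theorem 1.* If $n$ points are shattered with margin $\theta$, the clipped votes include all of $\{-1,+1\}^n$, whose width is $\sqrt{2n/\pi}$. Lemma 1 gives $n\le C\Phi([m],\theta)$. Removing the voters of a discardable set $B$ changes a vote by at most $w(B)$. The other voters thus shatter the same points with margin $\theta-w(B)$, and the same argument gives $n\le C\Phi_B$. □

### 3.2 Bounding the Capacity from Below

The difficulty is to reach the margin on *every* point, since a union bound over the points would lose a logarithm. Instead, we let a random vote miss the margin on each point with a small constant probability. We show that exponentially many labelings are still realized without any miss, and Sauer's lemma then extracts a shattered set.

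We use the following normal approximation [14]. Let $S$ be a sum of independent centered vectors $Z_j$ in dimension $1$ or $2$, with invertible covariance $\Sigma$. On every convex set, the law of $S$ differs from the centered Gaussian law of covariance $\Sigma$ by at most $C\sum_j\mathbb E|\Sigma^{-1/2}Z_j|^3$.

**Lemma 2 (one committee).** *There is a universal constant $C_0$ with the following property. Let $n\ge1$ be an integer, and let finitely many voters have weights $a_j$ such that*
$$\sqrt{d_j/n}\le a_j\le2\qquad\text{and}\qquad\sum_j\frac{d_j}n\log\Big(1+a_j\sqrt{n/d_j}\Big)\ge C_0.$$
*Then there are finite spaces $X_j$ and classes $\mathcal H_j$ of VC dimension at most $d_j$ such that the votes $\sum_ja_jh_j$ shatter $n$ points with margin $2$.*

*Proof.* Write $\nu_j=d_j/n$ and $u_j=a_j/\sqrt{\nu_j}\ge1$. Let $q_j$ be the least integer $q\ge16$ with $q\ln q\ge u_j^2$, and let $p_j=1/q_j$. Then $u_j^2\le q_j\ln q_j\le45u_j^2$, and hence
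$$\tfrac1{45}\,\nu_j\ln q_j\le a_j^2p_j\le\nu_j\ln q_j,\qquad\log(1+u_j)\le\log(1+q_j)\le2\ln q_j.\tag{6}$$
By balancing, choose signs $b_j$ such that $\mu=\sum_ja_jb_j(1-2p_j)$ satisfies $|\mu|\le2$.

*1. The classes.* View $j$ is a table $X_j=[d_j]\times[q_j]$. A classifier in $\mathcal H_j$ marks one cell in each of the $d_j$ rows. It outputs $-b_j$ on marked cells and $b_j$ elsewhere. Among $d_j+1$ cells, two share a row and cannot both be marked. So the VC dimension is at most $d_j$.

Let $\omega$ denote a choice of marks in all the tables, and let $F_\omega$ be the resulting vote. For $x$ uniform in $\prod_jX_j$,
$$F_\omega(x)=\sum_ja_jb_j(1-2\xi_j),$$
where the $\xi_j$ are independent Bernoulli variables of means $p_j$. The mean of this sum is $\mu$. By (6), its variance satisfies
$$\sigma^2=4\sum_ja_j^2p_j(1-p_j)\ge C_0/24.$$
The centered summands are bounded by $4$. The normal approximation therefore gives $\mathbf P_x[|F_\omega(x)|<2]\le C/\sigma$. For $C_0$ large enough,
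$$\mathbf P_x\big[|F_\omega(x)|\ge2\big]\ge0.99\qquad\text{for every }\omega.\tag{7}$$

*2. Votes with small overlap often disagree.* Let $v_j=4a_j^2p_j(1-p_j)/\sigma^2$, so that $\sum_jv_j=1$. Given $\omega$ and $\omega'$, let $o_j$ be the fraction of rows of table $j$ in which they mark the same cell. Their *overlap* is $o=\sum_jv_jo_j$. The cell $x_j$ is marked by both with probability $o_jp_j$. The correlation of $F_\omega(x)$ and $F_{\omega'}(x)$ is thus
$$\rho=\sum_jv_j\frac{o_j-p_j}{1-p_j}\in\Big[-\frac1{15},\ o\Big].$$

Suppose that $o\le1/2$. The covariance matrix of the two votes then has eigenvalues at least $\sigma^2/2$, so the normal approximation in dimension $2$ has error at most $C/\sigma$. Two centered Gaussians of correlation $\rho\le1/2$ have the same sign with probability $1-\arccos(\rho)/\pi\le2/3$. This event is a union of two quadrants, and a shift by $\mu$ changes its probability by at most $C/\sigma$. For $C_0$ large enough,
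$$o\le1/2\quad\Longrightarrow\quad\mathbf P_x\big[F_\omega(x)F_{\omega'}(x)>0\big]\le0.7.\tag{8}$$

*3. Large overlaps are rare.* Draw $\omega$ and $\omega'$ independently and uniformly. Their marks coincide independently from row to row, with probability $p_j$ in table $j$. Let $\lambda=n\sigma^2/8$ and $z_j=\lambda v_j/d_j$. By (6), $z_j\le\frac12\ln q_j$, so
$$p_j(e^{z_j}-1)\le p_jz_je^{z_j}\le z_j/\sqrt{q_j}\le z_j/4.$$
Since $\sum_jd_jz_j=\lambda$, we obtain
$$\mathbb Ee^{\lambda o}=\prod_j\big(1+p_j(e^{z_j}-1)\big)^{d_j}\le e^{\lambda/4}.$$
Take $C_0$ large enough that $\sigma^2\ge128$. Markov's inequality gives
$$\mathbf P[o>1/2]\le e^{-\lambda/4}\le e^{-4n}\le0.7^{11n}.\tag{9}$$

*4. Counting labelings.* Draw $M=11n$ independent uniform points. For $y\in\{-1,+1\}^M$, let $\pi_y$ be the fraction of the $\omega$ that satisfy $y_iF_\omega(x^i)\ge2$ for all $i$. Taking expectations over the points, (7) gives
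$$\mathbb E\sum_y\pi_y\ge0.99^M.$$
The sum $\sum_y\pi_y^2$ is the probability that $\omega$ and $\omega'$ realize the same labeling with margin $2$. By (8) and (9),
$$\mathbb E\sum_y\pi_y^2\le2\cdot0.7^M.$$

Let $Q$ be the largest number of nonzero $\pi_y$, over all draws of the points. By the Cauchy–Schwarz inequality, $(\sum_y\pi_y)^2\le Q\sum_y\pi_y^2$ for each draw. Taking expectations and using Jensen's inequality,
$$Q\ge\frac{0.99^{2M}}{2\cdot0.7^M}\ge\frac{1.4^M}2>5^{n-1}\,1.2^M,$$
where the last step uses $(7/6)^{11}>5$. By (1) with $q=1/5$, these $Q$ labelings shatter $n$ of the points. Each of them is realized with margin $2$. □

Lemma 2 does not apply to voters of very small weight. We group those into committees that each shatter the same points with a small margin, and add up the margins.

**Lemma 3 (many committees).** *Let $C_1=9C_0+8$. Suppose that $0<a_j\le1$ and $d_j\le n$ for all $j$, and that*
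$$\sum_j\frac{d_j}n\log\Big(1+a_j\sqrt{n/d_j}\Big)\ge C_1.$$
*Then, for suitable classes of VC dimension at most $d_j$, the votes $\sum_ja_jh_j$ shatter $n$ points with margin $1$.*

*Proof.* It suffices to reach margin $2$ with some of the voters. The others receive constant classifiers, balanced so that their total contribution is at most $1$ in absolute value.

Let $\nu_j=d_j/n\le1$ and $u_j=a_j/\sqrt{\nu_j}$. If the voters with $u_j\ge1$ contribute at least $C_0$ to the sum, lemma 2 applies to them.

Otherwise, for $i\ge1$, let level $i$ consist of the voters with $2^{-i}\le u_j<2^{1-i}$, and let $D_i$ be the sum of their $\nu_j$. On this level, $\log(1+u_j)\le2u_j\le4\cdot2^{-i}$. Hence
$$\sum_{i\ge1}2^{-i}D_i\ge(C_1-C_0)/4.$$

Within level $i$, greedily form disjoint committees with $C_0\le\sum\nu_j<C_0+1$. We obtain at least $D_i/(C_0+1)-1$ of them. In each committee, the rescaled weights $a_j'=2^ia_j$ satisfy $\sqrt{\nu_j}\le a_j'\le2$ and $\log(1+a_j'/\sqrt{\nu_j})\ge1$. By lemma 2, the committee shatters $n$ points of its own views, with margin $2^{1-i}$ for the original weights.

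Distinct committees use distinct views. For each $t\in[n]$, we can therefore concatenate their $t$-th points into one example. The resulting $n$ examples are shattered with margin at least
$$\sum_{i\ge1}2^{1-i}\Big(\frac{D_i}{C_0+1}-1\Big)\ge\frac{C_1-C_0}{2(C_0+1)}-2=2.\qquad\square$$

*Proof of the lower bound in theorem 1.* Let $n=\lfloor N/C_1^2\rfloor$. Since $V\ge1$, it suffices to shatter $n$ points when $n\ge1$.

Let $B=\{j:d_j\ge n\}$. Each voter of $B$ sees the index of the example and may use any function on $[n]$. These voters can all be right on every point, and they contribute $w(B)$ to the margin. If $w(B)\ge\theta$, we give the other voters weight zero.

Otherwise $B$ is discardable. Let $\eta=\theta-w(B)$. Since $\Phi_B\ge N\ge C_1^2n$, inequality (2) gives $\Psi_{[m]\setminus B,\eta}(n)\ge C_1$. Lemma 3 applies to the voters outside $B$, with $a_j=\min\{1,w_j/\eta\}$. With the weights $\alpha_j=\eta a_j=\min\{w_j,\eta\}$, they supply the missing margin $\eta$. □

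### 3.3 Results in Generalization

We first obtain a replacement for the binary margin bound of [1]. For a vote $F$, let $F_{-B}$ be the vote obtained by deleting the terms indexed by $B$.

**Theorem 2 (margin bound).** *Fix the classes, the caps, $\theta$ and a discardable set $B$. Let $S$ consist of $n$ independent examples from a distribution $\mathcal D$. With probability at least $1-\delta$, every $F\in\mathcal F$ satisfies*
$$\mathbf P_{\mathcal D}[yF_{-B}(x)\le0]\le\mathbf P_S[yF(x)<\theta]+C\sqrt{\frac{\Phi_B+\log(1/\delta)}n}.$$

*Proof.* Let $\eta=\theta-w(B)$, and consider the loss $\min\{1,\,1-y\varphi(F_{-B}(x)/\eta)\}$. It lies in $[0,1]$, equals $1$ if $yF_{-B}(x)\le0$, and vanishes if $yF(x)\ge\theta$.

With probability at least $1-\delta$, every expected loss exceeds the empirical one by at most twice the Rademacher complexity of the loss class, plus $\sqrt{\ln(1/\delta)/(2n)}$ [15, theorem 3.3]. The loss is a $1$-Lipschitz function of the clipped vote. By contraction, this complexity is at most that of the clipped votes. The latter is at most $\sqrt{\pi/(2n)}$ times their largest width on $n$ points. Lemma 1, applied to the voters outside $B$ and the margin $\eta$, concludes the proof. □

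The choice $B=\emptyset$ bounds the error of the vote itself, and the best threshold set gives $N$. No algorithm can do better in the worst case, even if its output is not a vote.

**Theorem 3 (optimal sample complexity).** *Let $0<\varepsilon,\delta\le1/100$. Consider learners that know the classes, the caps and $\theta$, and that must succeed with probability $1-\delta$. In the worst case over classes of VC dimensions at most $d_j$, the optimal sample size has order*

1. *$(N+\log(1/\delta))/\varepsilon$, to reach error $\varepsilon$ whenever some vote has margin at least $\theta$ almost surely;*
2. *$(N+\log(1/\delta))/\varepsilon^2$, to reach error $\inf_{F\in\mathcal F}\mathbf P_{\mathcal D}[yF(x)<\theta]+\varepsilon$ for every distribution $\mathcal D$.*

*Proof.* For the first upper bound, associate with $F$ the partial concept that equals $\operatorname{sign}F$ where $|F|\ge\theta$ and is undefined elsewhere, as in [16]. These concepts form a class of VC dimension at most $V$. Such a class is learnable from $O((V+\log(1/\delta))/\varepsilon)$ realizable examples [17], and $V\le CN$.

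For the second upper bound, choose $F$ minimizing $\mathbf P_S[yF(x)<\theta]$, and output the sign of $F_{-B}$, where $\Phi_B=N$. Apply theorem 2, and Hoeffding's inequality to one nearly optimal vote.

For the lower bounds, take $V\ge cN$ points shattered with margin $\theta$. On these points, the learner must learn the class of all binary functions. This requires $\Omega((V-1)/\varepsilon)$ examples in the realizable case, and $\Omega((V+\log(1/\delta))/\varepsilon^2)$ in the agnostic case [18, chapter 5].

It remains to obtain the term $\log(1/\delta)/\varepsilon$ in the first case. Let all views show the same one of two points, of probabilities $1-2\varepsilon$ and $2\varepsilon$. Let each class contain the two functions equal to $+1$ on the first point. Both targets have margin $w([m])\ge\theta$. For one of them, the learner fails with probability at least $(1-2\varepsilon)^n/2$, which gives the term. □

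## 4 Applications to Multiview Boosting

### 4.1 Settings

The construction gives each voter its own view, and may use a weight below its cap. In Mumbo, several rounds select the same view, and the experiments of [1] use linear classifiers. The next statement covers these situations, as well as prescribed weights. The upper bound of theorem 1 holds in all of them.

**Proposition 1 (variants of the lower bound).**

1. *Suppose that the voters form groups, and that the voters of a group share one view, one class and one dimension bound. If every group of $T$ voters has dimension bound $d\ge6\log(2T)$, the capacity is at least $cN$.*
2. *If all $d_j\ge3$, a capacity of $cN$ is attained by homogeneous linear classifiers on finite subsets of $\mathbb R^{d_j}$.*
3. *If the weights $\alpha_j=w_j$ are imposed, the capacity at margin $\theta$ is at least $c$ times the effective dimension at margin $\theta+2\max_jw_j$, provided that this margin is at most $w([m])$.*

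*Proof.* 1. Apply theorem 1 with the dimensions $\lfloor d_j/6\rfloor\ge d_j/12$. By monotonicity and homogeneity, the effective dimension drops by a factor of at most $12$. Merge the views of a group into their product, and take the union of their classes. If this union shatters $D$ points, (1) with $q=1/3$ gives $2^D\le T\,3^{d/6}(4/3)^D$. Hence $D\le2\log T+d/2\le d$.

2. Use the dimensions $\lfloor d_j/3\rfloor\ge d_j/5$. Give each row of a table its own copy of $\mathbb R^3$, and send its $t$-th cell to $(\cos(2\pi t/q_j),\sin(2\pi t/q_j),1)$. A linear form can separate any one cell from the rest of its row, independently in each row. The voters that use all functions on $[n]$ are realized on basis vectors, and the constant voters on a single vector.

3. Let $w_{\max}=\max_jw_j$, and follow the construction for the margin $\theta+2w_{\max}$. If $w(B)\ge\theta+w_{\max}$, give the other voters balanced constant classifiers; the margin is then at least $\theta$. Otherwise the missing margin $\eta$ exceeds $w_{\max}$, and the construction already uses $\alpha_j=w_j$. □

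### 4.2 Results

We start by solving the equation when all $m$ voters have the same dimension $d$ and the same value $a_j=a$. Then $N=\Phi([m],\theta)$. With $\tau=ma^2$, the number $z=N/(md)$ solves $z=\log(1+\sqrt{z\tau})$.

The inequality $\sqrt{z\tau}\le z/4+\tau$ gives $z\le0.37z+\log(1+\tau)$. Conversely, let $z_0=\frac14\log(1+\tau)$. Then $\sqrt{z_0\tau}\ge\frac12\min\{\tau,\sqrt\tau\}$, which gives $\log(1+\sqrt{z_0\tau})\ge z_0$ and so $z\ge z_0$. Therefore
$$\tfrac14\,dm\log(1+ma^2)\le N\le2\,dm\log(1+ma^2).\tag{10}$$

**Views That Correct Each Other.** Let $0\le f<m/2$ be an integer. Suppose that there are classifiers $h_j\in\mathcal H_j$ such that at most $f$ of them are wrong on each example. The wrong views are unknown and may change with the example. This is the case of imposed weights $\alpha_j=w_j=1$ and margin $\theta=m-2f$. Let $V_f$ be its capacity.

**Corollary 1 (at most $f$ wrong views).** *In this setting $V_f\asymp N$. For $\varepsilon,\delta\le1/100$, the worst-case sample complexity has order $(V_f+\log(1/\delta))/\varepsilon$. Moreover, if $d_1\le\dots\le d_m$:*

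1. *$V_f\ge d_{2f+1}$, and $V_f\le Cd_{3f+1}$ when $m\ge3f+1$;*
2. *if all dimensions equal $d$, then $V_f\asymp dm\log\big(1+m/(m-2f)^2\big)$.*

*Proof.* We check that the construction can use unit weights. If $|B|<\theta$, the missing margin is a positive integer, so all $\alpha_j$ equal $1$. If $|B|\ge\theta$, at most $2f$ voters remain. Split them as evenly as possible between the two constants; at most $f$ of them are then wrong on any example. Thus $V_f\asymp N$, and the proof of theorem 3 applies unchanged.

The second case, with $n=d_{2f+1}$, also gives $V_f\ge d_{2f+1}$. If $m\ge3f+1$, keep only the first $3f+1$ voters. The remaining margin is $f+1$, and (3) gives $\Phi_B\le(3/\ln2)^2d_{3f+1}$. The last claim is (10). □

The formula $\min_jd_j$ of [1] is thus the right order for the best learner when $f=0$. As soon as one view may fail on each example, the *third* smallest dimension is a lower bound.

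The corollary also measures the value of spare views. With equal dimensions and $f\ge2$, we have the following orders.

| Number of views $m$ | Order of $V_f$ |
|---|---|
| $2f+1$ | $df\log f$ |
| $2f+\lceil\sqrt f\rceil$ | $df$ |
| $2f+\Delta$, with $\sqrt f\le\Delta\le f$ | $df^2/\Delta^2$ |
| $3f$ or more | $d$ |

**Boosting for $T$ Rounds.** For a single class, our result interpolates between the two classical analyses of boosting, which give $dT\log T$ and $d/\theta^2$.

**Corollary 2 (votes of $T$ classifiers).** *Let $0<\theta\le1$ and $d\ge6\log(2T)$. In the worst case over classes of VC dimension at most $d$, the largest set shattered with margin $\theta$ by convex combinations of at most $T$ classifiers has size of order*
$$dT\log(1+\tau),\qquad\tau=\min\{T,\ 1/(\theta^2T)\}.$$

*Proof.* For the lower bound, use proposition 1 and (10) with the caps $1/T$. Normalizing the weights can only increase the margins.

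If $\theta^2T>1$, the upper bound is the known $Cd/\theta^2$ [11]. Otherwise $\tau\ge1$. Every convex combination respects the caps $(\lfloor T\alpha_t\rfloor+1)/T$, whose sum lies in $[1,2]$. There are at most $4^T$ such lists of caps. By concavity, the value of $\Phi$ for each list is at most its value for the equal caps $2/T$, which is at most $CdT\log(1+\tau)$. By Gaussian concentration, the width of a union of $4^T$ subsets of the unit ball exceeds their largest width by at most $C\sqrt T$. We conclude with lemma 1, as in the proof of theorem 1. □

## 5 Related Works and Discussion

### 5.1 Related Works

The closest upper bounds are those of Koltchinskii, Panchenko and Lozano [7] and of Koltchinskii and Panchenko [8]. They count the heavy terms of a convex combination and use the margin for its tail. Lemma 1 builds on this idea. It handles a different class for each voter, and describes each voter at its own precision. Deep Boosting [6] charges each classifier its weight times the Rademacher complexity of its class, which corresponds to the right side of (3). Van der Vaart and Wellner [19] give counting bounds for unions and intersections of classes of unequal dimensions, without margins.

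The choice of a precision matters even for identical voters. Take unit weights and a margin $\theta\asymp\sqrt{m/\log m}$. Counting $k$ voters and using the margin for the others gives $dk\log(k+1)+d(m-k)^2/\theta^2$. This has order $dm\log m$ for every $k$, whereas the true order is $dm\log\log m$ by (10).

The closest lower bounds are those of Eisenstat and Angluin [9], who show that unions of $m$ concepts can have dimension of order $dm\log m$, and of Larsen and Ritzert [10] and da Cunha, Larsen and Zou [11], who establish the order $d/\theta^2$ for one class when $d=\Omega(\log(1/\theta))$. Refined margin bounds for one class appear in [20,21]. To our knowledge, no earlier result gives the optimal order for given caps, unequal dimensions and a given margin.

The tables of lemma 2, with one mark per row, are modeled on sparse superposition codes [22]. The count of labelings is a second moment argument. The passage from shattering with a margin to optimal learning is due to [16,17].

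### 5.2 Discussion and Improvements

Caps cannot simply be replaced by prescribed weights in theorem 1. With two voters of weights exactly $3$ and $1$, and $\theta=1$, the first voter decides alone and $d_2$ is irrelevant. With caps $3$ and $1$, the capacity is at least $d_2$. For prescribed weights, we obtain the exact order in the setting of corollary 1, and in general a comparison at margins that differ by $2\max_jw_j$.

Some condition is also needed for shared views, since a single class of fixed VC dimension has capacity $o(1/\theta^2)$ [4]. Finally, theorem 2 requires the caps and the view of each voter to be fixed before the sample is drawn. The weights below the caps may be learned. A choice among several lists of caps and views, as in a run of Mumbo, requires an additional union bound.

## 6 Conclusion and Future Works

For two classes and capped weights, the worst-case sample complexity of a multiview vote is determined, up to universal constants, by its effective dimension. The simplest view suffices when no view ever fails. When views have to correct each other, more complex views must be paid for, and no learning algorithm avoids this cost.

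The lower bounds carry over to any number of classes by using only two labels. The optimal dependence on the number of classes remains to be found, as does the exact order for arbitrary prescribed weights and for shared views of very small dimension.
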